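# Condensation and object point processes: a first-order phase transition for the Bisous model with a soft core

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Bisous model of Stoica, Gregori and Mateu builds spatial patterns from objects that connect at their extremities. We study it in dimension $d\ge2$, with a bounded core repulsion and with objects whose connections point in all directions, such as the cuboctahedron of the cluster pattern. For almost every value of the interaction radii, and every sufficiently strong penalty on unconnected extremities, we prove a first-order phase transition. The density jumps at a critical activity, where two stationary Gibbs processes coexist. On a torus of side $L$, intermediate densities have probability at most $\exp(-cL^{d-1})$ at every activity. This is a bottleneck for the Metropolis-Hastings dynamics and for tempering in the activity. The proof does not require the structure of the dense phase to be known.

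*Mathematics Subject Classification:* 60G55, 60K35, 82B21, 82B26, 60J22.

*Keywords and Phrases:* Bisous model, marked point process, first-order phase transition, Peierls estimate, relative entropy, Markov chain Monte Carlo.

## 1 Introduction

Object point processes describe a large structure by rules that involve only neighbouring objects. The Bisous model [17] is a standard example, used to extract the cosmic web from galaxy catalogues [19]. Its objects carry extremity points, and an object receives a weight $\gamma_s$ when $s$ of them are connected.

The simulations in [17] show two regimes. The Metropolis-Hastings dynamics, started from the empty configuration, produces few connections, while annealing produces large connected structures. The authors explain that well connected objects can only appear through poorly connected ones, and they point to tempering as a possible improvement. One would like to know whether the model really has two phases, and whether the difficulty of passing between them grows with the window.

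Few continuum models are known to have a first-order transition. Ruelle's proof for the Widom-Rowlinson model [15] uses a symmetry between the phases. The results of [8, 10] concern Kac potentials close to their mean-field limit, and [12] constructs a special pair potential with a long tail. The closest work is that of Dereudre and Renaud-Chan [6, 7], who adapt the Pirogov-Sinai theory [13] to interactions whose energy in dense regions depends only on the number of points. Condensation of particles with a limited number of bonds has also been studied in physics [2, 20, 21].

These results do not apply to the Bisous model, and we know of no earlier proof of a phase transition for it. Its dense phase is a constrained network, which might be fluid, crystalline or amorphous. No expansion or mixing estimate is available for it.

We prove that the model condenses (Theorem 1) under the following restrictions:

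- the connections of an object surround it, as in the cluster pattern of [17];
- the core repulsion is of any finite positive strength;
- the interaction radii lie outside a null set;
- unconnected extremities are penalized strongly enough, depending on the other parameters.

The first part of the proof shows that two dense patterns can be joined along a surface while leaving very few unconnected extremities per unit area. We do this by adding slowly displaced copies of the patterns. A displacement in steps of size $\eta$ takes $1/\eta$ steps, and each step can be expected to break a fraction of order $\eta$ of the connections, which is too many. We show that, for almost all radii, the connections at risk are isolated, so that the steps can go around them. Bending a deformation around tight bonds is an idea of Richthammer [14]. Obtaining a bound from the differentiability of a monotone function is known as Struwe's trick [18].

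The second part turns this into a Peierls estimate. We exchange regions between independent samples, in the spirit of cluster swapping [16], and control the exchange by Shearer's inequality [5, 11]. The estimate assumes approximate coexistence and improves on it, so it can be propagated by continuity in the size of the window. This step is related to the forbidden-gap argument of [9] and the equal-weight point of [4].

Sections 2 and 3 give the notation and the result, and Sections 4 and 5 the two parts of the proof. Consequences for simulation and open questions come last.

## 2 Object point processes: preliminaries and notations

Let $d\ge2$. The mark space $M$ is a compact connected metric space with a probability measure $\nu_M$ of full support. An object is a pair $y=(k,m)\in\mathbb R^d\times M$, and $y+v=(k+v,m)$. Locations of objects and distances between them refer to the centres $k$. Two objects are *$\eta$-close* if both their centres and their marks are within distance $\eta$. Balls $B(x,r)$ are closed.

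The window $K$ is a cube or the torus $\mathbb T_L$ of real side $L$. A configuration $\mathbf y$ has $n(\mathbf y)$ objects, and $\mathbf y_\Lambda$ is its restriction to $\Lambda$. Let $\mu$ be the unit rate Poisson object process and $\lambda=e^{|K|}\mu$. Thus $\lambda(\{\emptyset\})=1$ and $\int e^{an}d\lambda=\exp(e^a|K|)$.

An *observable* is a measurable function $g(x,\mathbf y)\ge0$, invariant under joint translations, which depends only on the objects within a fixed distance of $x$, called its range. We write $\int_\Lambda g$ for $\int_\Lambda g(x,\mathbf y)\,dx$.

If a random configuration $Y$ has density $j$ with respect to $\lambda$, put $I(Y)=\mathbb E\log j(Y)$. We only consider $Y$ for which $I(Y)$ and $\mathbb E\,n(Y)^2$ are finite. The quantity $I(Y_\Lambda)+|\Lambda|$ is the relative entropy of $Y_\Lambda$ with respect to the Poisson process. Hence $I$ is superadditive over disjoint regions, and additive when the restrictions are independent. The Gibbs inequality states that

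$$\mathbb E X(Y)\le I(Y)+\log\int e^X d\lambda, \tag{1}$$

with equality when the law of $Y$ is proportional to $e^X\lambda$. The function $X$ may take the value $-\infty$.

**Lemma 1.** *If $Y$ is stationary on $\mathbb T_L$ and the boundary of $\Lambda$ is a null set, then $I(Y_\Lambda)\le |\Lambda|L^{-d}I(Y)$.*

*Proof:* Divide the torus into equal small cubes, and let $\Lambda'$ be the union of the $j$ cubes that meet $\Lambda$. The lattice translates of $\Lambda'$ cover each cube $j$ times. By Shearer's inequality for entropy relative to a product measure [11], the relative entropies of the restrictions to these translates add up to at most $j(I(Y)+L^d)$. They are all equal, and each is at least $I(Y_\Lambda)+|\Lambda|$. Let the mesh tend to zero. □

## 3 Bisous model: statement of the phase transition

### 3.1 Objects and connections

Each object has $q$ extremities. We write $y\to_u y'$ when $y$ is connected to $y'$ at its extremity $u$. The pairwise penalties are collected in a potential $\phi$. Both depend on a tolerance $t$, which ranges over an open interval.

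**Definition 1.** *A Bisous family consists, for each $t$, of open relations $\to_1,\dots,\to_q$ between objects and a bounded symmetric Borel function $\phi\ge0$. All are translation invariant and satisfy the following conditions, for some $c_0\in(0,1]$ that may depend on $t$.*

- *(A1) If $y\to_u y'$ then $c_0\le|k-k'|\le1$. Moreover, $\phi(y,y')\ge c_0$ for $|k-k'|\le c_0$, and $\phi(y,y')=0$ for $|k-k'|>1$.*
- *(A2) For all $y$ and $u$ there is a vector $v$ with $y\to_u y+v$.*
- *(A3) For every $y$ and every unit vector $\mathbf n$ there is $u$ such that $y\to_u y'$ implies $\mathbf n\cdot(k'-k)\ge c_0$.*
- *(A4) Let $|v|\le t'-t$. If $y\to_u y'$ at $t$, then $y+v\to_u y'$ at $t'$. Moreover, $\phi_{t'}(y+v,y')\le\phi_t(y,y')$.*

Condition (A3) says that the connections surround the object. Condition (A4) says that increasing $t$ relaxes all the radii. The range $1$ is only a choice of unit.

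**Example 1. Cluster pattern.** Let $e_1,\dots,e_{12}$ be the vertices of a regular cuboctahedron of radius $r_e$ in $\mathbb R^3$. Suppose that the mark determines continuously a rotation $O_m$, and let $\omega_m=O_m(0,0,1)$ be the orientation. One may take the marks $[0,2\pi]\times[-1,1]$ of [17], or $M=SO(3)$.

With the rule that opposite extremities attract, $y\to_u y'$ means

$$|k+O_me_u-(k'-O_{m'}e_u)|<r_a,\qquad |k-k'|>2r_h,\qquad \omega_m\cdot\omega_{m'}>1-\tau .$$

Put $e^{-\phi}=\gamma_h$ for $|k-k'|\le2r_h$, and $e^{-\phi}=\gamma_r$ for non-aligned objects with $2r_h<|k-k'|\le r_s$. Put $\phi=0$ otherwise. Assume

$$0<\gamma_h<1,\quad \gamma_h\le\gamma_r\le1,\quad 0<r_a<0.2\,r_e,\quad 0.85\,r_e<r_h<r_e,\quad r_s>2r_h .$$

Conditions (A1) and (A2) are immediate, with $v=2O_me_u$. Condition (A4) holds for the radii $(r_a+t,\,r_h-t/2,\,r_s-t)$.

For (A3), note that a connection gives $|k'-k-O_me_u|<r_e+r_a$. The cosine of the angle between $k'-k$ and $O_me_u$ is therefore at least
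$$\frac{4r_h^2-2r_er_a-r_a^2}{4r_hr_e}>0.72>\cos\frac\pi4 .$$
Every direction is within $\pi/4$ of a vertex of the cuboctahedron, so (A3) follows.

Our strict inequalities differ from those of [17] on a null set. We have omitted the requirement of [17] that the pair of close extremities be unique. It holds automatically when $\sqrt3\,r_e+r_a\le2r_h$.

### 3.2 Probability density and main result

Let $s(y,\mathbf y)$ be the number of indices $u$ such that $y\to_u y'$ for some $y'\in\mathbf y$.

**Definition 2.** *An object $y$, whether or not it belongs to $\mathbf y$, is saturated by $\mathbf y$ if $s(y,\mathbf y)=q$. A defect of $\mathbf y$ is an object of $\mathbf y$ that is not saturated.*

Fix $b_0\ge\dots\ge b_{q-1}\ge1$ and $b_q=0$; for instance $b_s=q-s$. The Bisous model with weights $\gamma_s=e^{a-\beta b_s}$ has density $p\propto e^{-U}$, where

$$U(\mathbf y)=-a\,n(\mathbf y)+\Phi(\mathbf y)+\beta\sum_{y\in\mathbf y}b_{s(y,\mathbf y)},\qquad \Phi(\mathbf y)=\sum_{\{y,y'\}\subset\mathbf y}\phi(y,y').$$

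Here $e^a$ is the activity and $\beta\ge0$ is the penalty on defects. We write $\pi_{L,a}$ for this law on $\mathbb T_L$ and $Z_{L,a}=\int e^{-U}d\lambda$. Since $Z_{L,a}\ge1$,

$$\int e^{\Phi+n}\,d\pi_{L,a}\le\exp(e^{a+1}L^d). \tag{2}$$

**Lemma 2.** *The pressure $P_\beta(a)=\lim_L L^{-d}\log Z_{L,a}$ exists and is convex. The normalizing constants $Z'_L$ of the cubes $[0,L]^d$ give the same limit.*

*Proof:* Cubes at distance $2$ do not interact, so $\log Z'_L\ge\lfloor L/(l+2)\rfloor^d\log Z'_l$. Together with $0\le\log Z'_L\le e^aL^d$, this gives the limit for cubes. Clearly $Z_{L+2,a}\ge Z'_L$. Cutting the torus open increases $U$ by at most $\beta b_0$ for each object within distance $1$ of the cut. Jensen's inequality, stationarity and (2) then give $\log Z'_L\ge\log Z_{L,a}-O(L^{d-1})$. □

**Theorem 1.** *Consider a Bisous family in dimension $d\ge2$. For almost every $t$ there is $\rho>0$ with the following property. For each $\varepsilon\in(0,\rho)$ and all sufficiently large $\beta$, there are $a_c\in\mathbb R$ and $c_1>0$ such that:*

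*(i) the one-sided derivatives of the pressure satisfy $P_\beta'(a_c-)\le\varepsilon$ and $P_\beta'(a_c+)\ge\rho$;*

*(ii) at $a=a_c$ there are two stationary Gibbs processes on $\mathbb R^d$, with intensities at most $\varepsilon$ and at least $\rho$;*

*(iii) for all large $L$ and every $a\in\mathbb R$,*
$$\pi_{L,a}\big(\varepsilon L^d<n<\rho L^d\big)\le\exp(-c_1L^{d-1}).$$
*Moreover, there are $a_L\to a_c$ such that $\pi_{L,a_L}$ gives probability at least $c_1$ to each of the events $\{n\le\varepsilon L^d\}$ and $\{n\ge\rho L^d\}$.*

The condition on $t$ is (4) below. In Example 1 it is a Borel condition on the radii. By Fubini's theorem, for fixed $r_e,\tau,\gamma_h,\gamma_r$, the conclusions hold for almost every admissible $(r_a,r_h,r_s)$.

## 4 Saturated patterns: fragility and repair

### 4.1 Patterns without defects

Put $R_0=1/c_0$, $R_1=R_0+6\sqrt d$ and $\rho_*=1/|B(0,R_0)|$. We use three observables:

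- $\chi(x)$, the indicator that $B(x,R_0)$ contains an object;
- $D(x)$, the indicator that $B(x,R_1)$ contains a defect;
- $N(x)$, the number of objects in $B(x,1)$.

On the torus, $\bar\chi=L^{-d}\int\chi$. The letters $c,C$ denote positive constants that depend only on the family, on $t$ and on $(b_s)$. We have

$$\rho_*\int\chi\le n,\qquad N=N\chi,\qquad \int N^2\le C(\Phi+n). \tag{3}$$

The last bound follows from (A1) by counting pairs in cells of diameter at most $c_0$.

**Lemma 3.** *If $\chi$ is not constant on $B(x,2\sqrt d)$, then $D(x)=1$.*

*Proof:* Take $x_0$ in this ball with $\chi(x_0)=0$. The object nearest to $x_0$ is at a distance $r\in(R_0,R_0+4\sqrt d\,]$ from it. If this object were saturated, (A3) would give another one at squared distance at most $r^2-2c_0r+1<r^2$. □

Let $Q_H=[0,H]^d$ with $H\in\mathbb N$. A configuration in $Q_H$ is *closed* if all its defects are within distance $1$ of the boundary. Define the measure

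$$\Xi_H^{t,a}=\mathbf 1\{\text{closed}\}\,e^{an-\Phi}\lambda ,$$

with total mass $|\Xi_H^{t,a}|$, and let $P_\infty(t,a)=\limsup_H H^{-d}\log|\Xi_H^{t,a}|$.

For a closed configuration, Lemma 3 shows that $\chi$ is constant on the inner cube $[R_1+2,H-R_1-2]^d$. We call the configuration *dense* if this constant is $1$.

**Lemma 4.** *The number $a_\infty(t)=\sup\{a:P_\infty(t,a)=0\}$ is finite. At $a=a_\infty(t)$, both $P_\infty$ and its analogue for dense configurations vanish. For almost every $t$,*

$$P_\infty(t+\delta,a_\infty(t))\le C\delta\quad\text{for all small }\delta>0. \tag{4}$$

*Proof:* The closed configurations that are not dense lie in a boundary layer, so their mass is between $1$ and $\exp(O(H^{d-1}))$. Thus $P_\infty=\max(0,P^{\rm dense})$.

Partition $Q_H\times M$ into $O(H^d)$ small boxes of measure bounded below, and put one object in each. By (A2), openness and compactness, the result is closed and dense. So $P^{\rm dense}$ is finite. It is convex in $a$, with slope at least $\rho_*$ by (3). Its unique zero is $a_\infty(t)$.

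By (A4), $a_\infty$ is non-increasing, hence differentiable almost everywhere. For any $t'$, the convex function $P_\infty(t',\cdot)$ lies between $0$ and $e^a$, so its slope at $a$ is at most $e^{a+1}$. The left side of (4) is therefore at most $C(a_\infty(t)-a_\infty(t+\delta))$. □

From now on $t$ is fixed and satisfies (4). We write $a_\infty=a_\infty(t)$ and $\Xi_H=\Xi_H^{t,a_\infty}$.

For $a\le a_\infty+1$, (2) and (3) give $\mathbb EN(x)^2\le C$ under $\pi_{L,a}$. By the Cauchy-Schwarz inequality, there is a constant $\chi_*\in(0,1/2)$ such that, for these $a$,

$$\mathbb E\,n\ge\rho_*L^d/2\quad\Longrightarrow\quad\mathbb E\bar\chi>\chi_* . \tag{5}$$

We also fix $a_0<a_\infty$ with $e^{a_0+1}<\rho_*\chi_*$.

**Definition 3.** *Let $F^\infty(Y)=\mathbb E[-a_\infty n+\Phi]+I(Y)$. A sequence of random closed configurations $Y_H$ in $Q_H$, with $H\to\infty$ along a subsequence, is optimal if $F^\infty(Y_H)\le o(H^d)$. For a bounded observable $g$, put*
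$$\langle g\rangle=\sup\ \limsup_H\ H^{-d}\,\mathbb E\int_{Q_H}g(x,Y_H)\,dx,$$
*where the supremum is over all optimal sequences.*

The functional $\langle\cdot\rangle$ is monotone, subadditive and positively homogeneous.

**Lemma 5.**

*(a) An optimal sequence satisfies $\mathbb E\int N^2\le CH^d$ and $I(Y_H)\le CH^d$ for large $H$.*

*(b) If indicator observables $g_j$ have a common range and tend to $0$ pointwise, then $\langle g_j\rangle\to0$.*

*(c) If $\langle g\rangle<\epsilon$, there is $s\in(0,1]$ with $\limsup_H H^{-d}\log\int e^{s\int_{Q_H} g}\,d\Xi_H\le s\epsilon$.*

*Proof:* (a) Inequality (1) with $X=2(a_\infty+1)n$ gives $F^\infty\ge\mathbb E(\Phi+n)+\frac12I-CH^d$. Now use (3) and $I\ge-H^d$.

(b) Let $\epsilon_j$ be the Poisson probability that $g_j(x)=1$, so that $\epsilon_j\to0$. If $\Lambda$ is a cube containing the range of $g_j$ around $x$, the entropy inequality gives
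$$\mathbb Eg_j(x,Y)\le\frac{I(Y_\Lambda)+|\Lambda|+\log2}{\log(1/\epsilon_j)} .$$
Sum this over a grid of disjoint cubes, average over the position of the grid, and use (a).

(c) Suppose not. For $s=1/j$ we can then choose $H=H_j\to\infty$ so that the logarithm exceeds $s\epsilon H^d$ and $\log|\Xi_H|\le s^2H^d$. Let $Y_H$ have law proportional to $e^{s\int g}\Xi_H$. Then
$$s\,\mathbb E\int g-F^\infty(Y_H)>s\epsilon H^d .$$
As $g$ is bounded, the sequence is optimal. As $F^\infty(Y_H)\ge-s^2H^d$, we get $\langle g\rangle\ge\epsilon$, a contradiction. □

### 4.2 Fragile objects are isolated

By (A2), openness and compactness, there is $\eta_*\in(0,1/10)$ with the following property.

**(R)** For all $y$ and $u$ there is $v$ with $|v|\le1$ such that $\tilde y\to_u\tilde y'$ whenever $\tilde y$ is $5\eta_*$-close to $y$ and $\tilde y'$ is $5\eta_*$-close to $y+v$.

Fix a finite $\eta_*$-net $M_0$ of $M$, and put
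$$R_2=R_1+15,\qquad R_3=2\sqrt d\,R_2+R_0+1,\qquad R_4=R_3+2|M_0|+1 .$$
Let $V\subset B(0,R_4)\setminus\{0\}$ be a finite $\eta_*$-net of this ball, with $V=-V$.

**Definition 4.** *Let $0<\eta\le1/R_4$. A saturated object $y\in\mathbf y$ is $\eta$-fragile if $y+\eta v$ is not saturated by $\mathbf y$ for some $v\in V$. The observable $f_\eta(x)$ is the indicator that $B(x,1)$ contains an $\eta$-fragile object whose distance to some other $\eta$-fragile object lies in $(9,10]$.*

The range of $f_\eta$ is at most $13$. The next lemma is the only place where (4) is used.

**Lemma 6.** *For every $\epsilon>0$ there are $\eta_1,\dots,\eta_J\in(0,1/R_4]$ such that $\sum_j\eta_j=1$ and $\langle\sum_jf_{\eta_j}\rangle<\epsilon$.*

*Proof:* **Reduction to cells.** Let $E_x$ be the cube of diameter $c_0/2$ centred at $x$. Let $g_{\eta,v}(x)$ be the indicator that all objects of $E_x$ stay in $E_x$ when translated by $\eta v$, and that one of these translates is not saturated by $\mathbf y$. Let $A_\eta(x)$ be the indicator that there is an $\eta$-fragile object at distance between $8$ and $11$ from $x$.

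For a given object, the points $x'$ such that it lies in $E_{x'}$ and its translate does not form a set of volume at most $C\eta$. Hence

$$f_\eta(x)\le C\sum_{v\in V}\int_{B(x,2)}g_{\eta,v}A_\eta+\mathbf 1\{n(\mathbf y_{B(x,2)})>c/\eta\}. \tag{6}$$

By Lemma 5(a), the last term has $\langle\cdot\rangle\le C\eta^2$.

**Choice of scales.** Since connections are open, $A_\eta\to0$ pointwise as $\eta\to0$. Let $h\ge R_4$ be a power of two and let $\delta_0=1/h$. By Lemma 5(b), we can choose negative powers of two $\delta_1,\dots,\delta_h$ with
$$\delta_i\le\delta_{i-1}/2,\qquad\langle A_{\delta_i}\rangle\le2^{-i}\delta_{i-1}.$$
Fix $v\in V$ and put
$$\psi=\frac1h\sum_{i=1}^h\frac{g_{\delta_i,v}A_{\delta_i}}{\delta_i},\qquad A=\sum_{i=1}^h\frac{A_{\delta_i}}{\delta_{i-1}} .$$
Then $\langle A\rangle\le1$. We shall prove that $\langle\psi\rangle\le C/h$.

**Sliding the cells.** Let $x$ range over the points of a translate of $(20\mathbb Z)^d$ that lie in $Q_H$, at distance at least $20$ from its boundary. Under the normalized measure $\Xi_H$, condition on the configuration outside the cells $E_x$, and on the content of each cell up to a common translation in the direction $v$. Call this information $\mathcal G$. It determines every $A_\eta(x)$.

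The content of a non-empty cell is now described by a displacement $\xi v$, with $\xi$ in an interval $\mathcal I_x$. These displacements are conditionally independent, with densities proportional to functions $w_x$. Here $w_x$ is the product of the pair factors between the cell and its exterior, and of the saturation indicators of the objects within distance $1$ of the cell. Define

$$\Delta_x(\eta)=\frac{\int\big(w_x(\xi)-w_x(\xi+\eta)\big)_+\mathbf 1\{\xi,\xi+\eta\in\mathcal I_x\}\,d\xi}{\int_{\mathcal I_x}w_x},$$

and $\Delta_x=0$ for an empty cell. The function $\Delta_x$ is subadditive.

Let $\delta\le\delta_h/h$ be a small negative power of two, and put $G_x=\Delta_x(\delta)/\delta$. Objects in the same cell are never connected. So $g_{\eta,v}(x)=1$ forces $\xi+\eta\in\mathcal I_x$ and $w_x(\xi+\eta)=0$. Therefore

$$\mathbb E[g_{\delta_i,v}(x)\mid\mathcal G]\le\min(1,\delta_iG_x). \tag{7}$$

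At the tolerance $t'=t+\delta|v|$, condition (A4) shows that no factor of the weight decreases. It also shows that the new cell weights satisfy $w'_x(\xi+\delta)\ge w_x(\xi)$ whenever $\xi,\xi+\delta\in\mathcal I_x$. Thus $\int w'_x\ge(1+\delta G_x)\int w_x$, and

$$\int\prod_x(1+\delta G_x)\,d\Xi_H\le|\Xi_H^{t',a_\infty}|. \tag{8}$$

**Summing over the scales.** By (7),
$$h\,\mathbb E[\psi(x)\mid\mathcal G]\le\sum_i\min(1/\delta_i,G_x)\,A_{\delta_i}(x).$$
The indices with $G_x\le1/\delta_{i-1}$ contribute at most $A(x)$. Among the other indices, the largest contributes at most $G_x$. The remaining ones satisfy $1/\delta_i<G_x$, and contribute at most $2G_x$ by geometric decay. So the sum is at most $3G_x+A(x)$.

Put $s=h\delta/6$. Then $s\psi\le1$, and
$$\mathbb E[e^{s\psi(x)}\mid\mathcal G]\le1+\frac{2s}h\big(3G_x+A(x)\big)\le(1+\delta G_x)\,e^{2sA(x)/h}.$$
By conditional independence and (8), the function $X=s\sum_x(\psi(x)-2A(x)/h)$ satisfies $\int e^Xd\Xi_H\le|\Xi_H^{t',a_\infty}|$. For an optimal sequence, (1) and (4) now give $\mathbb EX(Y_H)\le(C\delta+o(1))H^d$. Averaging over the translates of the grid yields $\langle\psi\rangle\le C/h$.

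By (6), it follows that $\langle h^{-1}\sum_if_{\delta_i}/\delta_i\rangle\le C/h$. Take $h$ large, and let the list $(\eta_j)$ contain each $\delta_i$ exactly $1/(h\delta_i)$ times. □

### 4.3 Repairing a seam

**Definition 5.** *A depth function is a $1$-Lipschitz map $z:\mathbb T_L\to[0,\infty)$ such that every point is within distance $2\sqrt d\,R_2$ of $\{z\ge R_2\}$. Let $U^z$ be $U$ without the defect penalties of the objects in $\{z\le1\}$, and without the pair terms that involve these objects. Put $F^z(Y)=\mathbb EU^z(Y)+I(Y)$.*

The set $\{z=0\}$ is a seam along which patterns have been put together. We bound the cost of restoring the omitted terms.

Let $\theta\in(0,1/2)$. Take the steps $\eta_j$ of Lemma 6 for $\epsilon=\theta^2/20$, and put
$$R_5=R_2+R_4+2,\qquad z_j=R_5+R_3+100j,\qquad R_\theta=z_J+R_4+30 .$$

For $\eta'\in(0,\eta_*]$, call $y\in\mathbf y$ *brittle* if some connection $y+v\to_u y'$, with $y'\in\mathbf y$ and $v\in\{0\}\cup\bigcup_j\eta_jV$, holds but fails for a pair of $\eta'$-close objects. Let $f'(x)$ be the indicator that $B(x,1)$ contains a brittle object. By openness and Lemma 5(b), we can fix $\eta'$ so small that

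$$f=R_\theta f'+10\sum_jf_{\eta_j}\qquad\text{satisfies}\qquad\langle f\rangle<\theta^2. \tag{9}$$

Constants $C_\theta$ may depend on these choices, but not on $\beta$ or $L$. For $r\ge0$ define the observables

$$\Gamma^-_r=C_\theta(1+N^2)\mathbf 1_{r\le R_\theta}+C\beta\,\chi\,\mathbf 1_{r\le2},$$

$$\Gamma^+_r=C_\theta(1+N^2)\mathbf 1_{r\le R_\theta}+C\beta\,\mathbf 1_{r\ge R_2-1}\Big[(1-\chi)\mathbf 1_{r\le z_1}+(D+f')\mathbf 1_{r\le R_\theta}+\sum_jf_{\eta_j}\mathbf 1_{|r-z_j|\le5}\Big].$$

The observables in the bracket have range less than $R_2-1$. So, when evaluated with $r=z(x)$, they depend only on one side of the seam.

**Lemma 7.** *For suitable $C$ and $C_\theta$, the following holds for both signs, for all $a\in[a_0,a_\infty+1]$, all $\beta$, all $L\ge10R_\theta$, every depth function $z$ and every random configuration $Y$:*

$$-\log Z_{L,a}\le F^z(Y)+\mathbb E\int_{\mathbb T_L}\Gamma^\pm_{z(x)}(x,Y)\,dx. \tag{10}$$

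*Proof:* We add objects to $Y$ and apply (1) to the result. Given $\mathbf y$, we specify a list of *targets* by measurable rules. For each target we add, independently, an object drawn from $dk\,\nu_M(dm)$ conditioned to be $\eta'$-close to it.

Fix an $\eta_*$-net $X_0$ of the torus with bounded density, and call $X_0\times M_0$ the *net*. Each element of the net is used as a target at most once. By (R), an object $\eta'$-close to $y$ becomes saturated if all elements of the net within distance $2$ of $y$ are targets. We call this *patching* $y$.

**The sign $-$.** Patch every object of $\mathbf y$ in $\{z\le1\}$. We have $\chi=1$ on the unit ball around each of them, so at most $C\int_{\{z\le2\}}\chi$ objects are added. Each has a penalty of at most $\beta b_0$.

**The sign $+$: copies.** Put $\kappa_j=1-\eta_1-\dots-\eta_j$, so that $\kappa_0=1$ and $\kappa_J=0$. For $1\le j\le J$, let $\mathcal B_j$ be the union of the balls of radius $10$ around the $\eta_j$-fragile objects in $\{|z-z_j|\le4\}$. Define
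$$\mathcal L_0=\{z\le z_1+3\}\cup\mathcal B_1,\qquad \mathcal L_j=\{z_j-3\le z\le z_{j+1}+3\}\cup\mathcal B_j\cup\mathcal B_{j+1}\quad(0<j<J).$$
Layer $j<J$ consists of the targets $y+\kappa_jv$, for $y\in\mathbf y_{\mathcal L_j}$ and $v\in V$. Layer $J$ is $\mathbf y$ itself. Each object has at most $2|V|$ copies, whatever the value of $J$.

Let $y=(k,m)\in\mathbf y_{\mathcal L_j}$ be saturated and not brittle. If $B(k,1)\subset\mathcal L_j$, its copies in layer $j$ are saturated by that layer.

Otherwise $z(k)\in(z_{j+1}+2,z_{j+1}+14]$, or $j>0$ and $z(k)\in[z_j-14,z_j-2)$. Consider the first case.

- If $y$ is not $\eta_{j+1}$-fragile, then $y+\eta_{j+1}v$ is saturated by objects in $B(k,2)$, all of which appear in layer $j+1$. Since $y+\kappa_jv=(y+\eta_{j+1}v)+\kappa_{j+1}v$, the copy is saturated by layer $j+1$.
- If $y$ is $\eta_{j+1}$-fragile, it is not the centre of a ball of $\mathcal B_{j+1}$, because $B(k,1)\not\subset\mathcal L_j$. So $z(k)>z_{j+1}+4$, and $y$ lies in one of these balls, at distance more than $9$ from its centre. Then $f_{\eta_{j+1}}=1$ on the unit ball around that centre. We say that $y$ is *caught*.

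The second case is the same, with $\eta_j$, $-v$ and layer $j-1$.

**The sign $+$: the seam.** Make every $(x,m)$ in the net with $z(x)\le R_5$ a target. This patches all objects of $\mathbf y$ in $\{z\le R_2\}$ and all their copies. We must now saturate these net targets.

Suppose that $\mathbf y$ has an object $y_0$ in $B(x,R_3)$; we call it an *anchor*. All the copies $y_0+v$, $v\in V$, belong to layer $0$. As $M$ is connected, there is a path $m=m_0,\dots,m_l$ in $M_0$, with $l\le|M_0|$ and steps at most $2\eta_*$, that ends within $\eta_*$ of the mark of $y_0$. Add the targets
$$(x',m_i),\qquad x'\in X_0\cap B(x,2i),\quad 0\le i\le l .$$
By (R), those of index $i<l$ are saturated by those of index $i+1$. Those of index $l$ are saturated by the copies of $y_0$, by the choice of $R_4$.

**The sign $+$: remaining defects.** An added object can now be unsaturated only in two cases:

- it comes from a net target in $\{z\le R_5\}$ that has no anchor;
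- it is a copy of an object in $\{z>R_2\}$ that is a defect, brittle or caught.

Patch all these targets. In the first case, Definition 5 gives a unit ball in $\{R_2-1\le z\le z_1\}$, within distance $C$ of the target, on which $\chi=0$. In the second case, there is a unit ball within distance $C$ on which $D$, $f'$ or some $f_{\eta_j}$ equals $1$, at a depth counted in $\Gamma^+$.

By a covering argument, the number of patching objects is at most $C$ times the volume of the union of these unit balls. Their total penalty is thus bounded by the integral of the second term of $\Gamma^+$, with a constant independent of $\theta$.

**Other costs, for both signs.** The objects of $\mathbf y$ in $\{z\le1\}$ are now saturated, and the penalties of its other objects have not increased. The net has bounded density, and each object has a bounded number of copies, all within distance $R_4+1$. So the new and the restored pair terms, together with the activity terms, are at most $C\int_{\{z\le R_\theta\}}(1+N^2)$.

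Let $Y'$ be the added configuration. The $\eta'$-neighbourhoods have measure at least $1/C_\theta$. Counting the assignments of added objects to targets, we see that the conditional density of $Y'$ given $Y$ is at most $\prod_{(k,m)\in Y'}C_\theta N(k,Y')$.

Now $I(Y\cup Y')$ is the sum of $I(Y)$, the expected logarithm of this density, and the conditional Shannon entropy of the splitting of $Y\cup Y'$ into $Y$ and $Y'$. The last term is at most $\log2$ times the expected number of objects in $\{z\le R_\theta-2\}$. Hence
$$I(Y\cup Y')\le I(Y)+C_\theta\,\mathbb E\int_{\{z\le R_\theta\}}(1+N^2).$$
Finally, (1) gives $-\log Z_{L,a}\le\mathbb EU(Y\cup Y')+I(Y\cup Y')$. □

## 5 Phase coexistence: proof of Theorem 1

### 5.1 Free energy bounds

By (9) and Lemma 5(c), there is $s\in(0,1]$ such that, with $\zeta=s\theta^2$,

$$\limsup_H H^{-d}\log\int e^{s\int_{Q_H} f}\,d\Xi_H\le\zeta. \tag{11}$$

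Define
$$a_1=a_\infty+\zeta,\qquad W=\frac{\theta\beta}{\zeta},\qquad \mathcal E=\frac\beta\zeta D+\frac f{\theta^2}+N^2,\qquad\chi^+=1-\chi,\qquad\chi^-=\chi .$$

Throughout this section, $\theta$ is first taken small and $\beta$ is then taken large. All estimates are uniform in $L\ge10W$ and $a\in[a_0,a_1]$. For large $\beta$,

$$\int_0^\infty\Gamma_r^\pm\,dr\le C\beta\big[\chi^\pm+\theta^2(1+\mathcal E)\big]. \tag{12}$$

Divide the torus into $n_L^d$ cubic *blocks*, where $n_L=\lfloor L/W\rfloor$. Their side $\ell$ lies in $[W,2W]$. A set $S$ of blocks is identified with the union of its closed blocks, and $\#S$ is their number.

The free energy of $Y$ in $\Lambda$ is
$$F_\Lambda(Y)=\mathbb E\Big[-a\,n(Y_\Lambda)+\Phi(Y_\Lambda)+\beta\sum_{y\in Y_\Lambda}b_{s(y,Y)}\Big]+I(Y_\Lambda).$$
It is superadditive in $\Lambda$, and at least $-e^a|\Lambda|$ by (1). We write $F$ for $F_{\mathbb T_L}$. Then $F(Y)+\log Z_{L,a}$ is the relative entropy of $Y$ with respect to $\pi_{L,a}$. For stationary $Y$, Lemma 1 and $\phi\ge0$ give

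$$F_\Lambda(Y)\le|\Lambda|L^{-d}F(Y). \tag{13}$$

**Lemma 8.** *Let $S$ be a set of blocks, and $\Lambda$ its $r$-neighbourhood in the supremum norm, where $\ell/4\le r\le\ell/2$. For every $Y$,*

$$F_\Lambda(Y)\ge\zeta\Big(c\,\mathbb E\int_S\mathcal E-C\ell^d\,\#S\Big). \tag{14}$$

*Moreover, $\log Z_{L,a_\infty}\le\rho_*\zeta L^d/4$.*

*Proof:* Fix $H$ large, independently of $\beta$, and let $Q$ be a cube of side $H$. We show the parameters $(\beta,a)$ as superscripts. Since $a\le a_\infty+\zeta$,
$$F_Q^{\beta,a}\ge(1-\zeta)F_Q^{\beta/2,a_\infty}+\zeta F_Q^{0,a_\infty+1}+\tfrac\beta2\,\mathbb E\,\#\{\text{defects in }Q\}.$$

In the first term, keep only the penalties of objects at distance more than $1$ from $\partial Q$, and apply (1) with the tilt $s\int_Qf(x,Y_Q)\,dx$. As $\beta\to\infty$, the resulting integral decreases to the one in (11). Replacing $f(x,Y_Q)$ by $f(x,Y)$ changes $\int_Qf$ by at most $C_\theta H^{d-1}$. Hence, for large $H$ and then large $\beta$,
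$$F_Q^{\beta/2,a_\infty}\ge s\,\mathbb E\int_Qf-4\zeta H^d .$$
For the second term, (1) gives $F_Q^{0,a_\infty+1}\ge\mathbb E[\Phi(Y_Q)+n(Y_Q)]-CH^d$.

Translate a grid of $\lfloor L/H\rfloor^d$ such cubes uniformly on the torus, and keep those contained in $\Lambda$. The uncovered part of $\Lambda$ has mean volume at most $CH\ell^{d-1}\#S$, which is at most $\zeta\ell^d\#S$ for large $\beta$. For each $x\in S$, the ball $B(x,R_1)$ lies in a kept cube with probability at least $1/2$. Superadditivity, (3) and averaging give (14).

For the last claim, use the same argument without the tilt. As $P_\infty(t,a_\infty)=0$, we can arrange that $F_Q^{\beta,a_\infty}\ge-\rho_*\zeta H^d/8$. The uncovered part of the torus contributes at least $-CHL^{d-1}$. □

**Lemma 9.** *We have $\mathbb E\bar\chi<\chi_*$ under $\pi_{L,a_0}$, and $\mathbb E\bar\chi>\chi_*$ under $\pi_{L,a_1}$.*

*Proof:* At $a_0$, convexity gives $\mathbb E\,n\le\log Z_{L,a_0+1}\le e^{a_0+1}L^d$. The first claim follows from (3).

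By Lemma 4, there is an optimal sequence $Y_H$ of dense configurations. Restrict $Y_H$ to a cube $Q'$ of side $L$ within the inner cube, and identify opposite faces. Apply (10) at $a_1$ with the sign $+$, taking for $z$ the distance to the faces. For this configuration,
$$F^z\le F^\infty\big((Y_H)_{Q'}\big)-\zeta\,\mathbb E\,n\big((Y_H)_{Q'}\big).$$
The terms $1-\chi$ and $D$ of $\Gamma^+$ vanish. The value of $N$ on the torus is at most the sum of its values for $Y_H$ at $2^d$ or fewer lifts.

Average over the position of $Q'$ and let $H\to\infty$. By superadditivity and optimality, the average of $F^\infty((Y_H)_{Q'})$ is at most $o(1)$. The average number of objects is at least $\rho_*L^d-o(1)$. The level sets of $z$ have area at most $2dL^{d-1}$. With (9) and Lemma 5(a), we obtain
$$\log Z_{L,a_1}\ge\rho_*\zeta L^d-(C\beta\theta^2+C_\theta)L^{d-1}\ge\tfrac34\rho_*\zeta L^d .$$
The last step uses $\beta\theta^2\le\theta\zeta L$. By Lemma 8 and convexity, $\mathbb E\,n\ge\rho_*L^d/2$ at $a_1$. Now apply (5). □

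### 5.2 A conditional Peierls estimate

We use the edge isoperimetric inequality for a discrete cube of side $l$ [3]. If a set has $j$ boundary edges, then it or its complement has at most $C\min(j^{d/(d-1)},lj)$ points.

Choose a constant $C_*$ such that, with the constants of (14),
$$c\,3^{-d}C_*\ge10^dC+3 .$$
A block $Q$ is *hot* if $\int_Q\mathcal E>C_*\ell^d$. It is *bad* if it is hot or touches a hot block, and *good* otherwise.

On the cube of side $3\ell$ around a good block, we have $\int D\le C\theta\ell^{d-1}$. Divide this cube into cells of side between $1/2$ and $1$. By Lemma 3, $D=1$ on any two adjacent cells on whose union $\chi$ is not constant. By the isoperimetric inequality, there is a unique sign $\sigma(Q)=\pm1$ for which

$$\int\chi^{\pm}\le C\theta^{d/(d-1)}\ell^d\quad\text{on this cube.} \tag{15}$$

Good blocks that touch have the same sign. Put $\sigma=0$ on bad blocks.

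Let $\alpha=\theta^{1+1/d}$, and let $\mathcal V(L,a)=\mathbb E[\bar\chi(1-\bar\chi)]$ under $\pi_{L,a}$. Call $(L,a)$ *balanced* if $\mathbb E\bar\chi=\chi_*$.

**Lemma 10.** *If $(L,a)$ is balanced and $\mathcal V\le\alpha$, then $\mathcal V\le\alpha/2$ and*

$$\pi_{L,a}(\alpha<\bar\chi<1-\alpha)\le\exp(-\theta^2n_L^{d-1}). \tag{16}$$

*Proof:* We write $\pi$ and $Z$ without indices.

**Contours.** A *contour* is a connected component of the union of the bad blocks. Its *width* is the side of a smallest discrete cube containing it, and is at most its number of blocks. For $1\le j\le j_0=\lfloor n_L/2\rfloor$, let $S_j$ be the union of the contours of width at least $j$. Edges will join blocks that share a face.

Let $\mathcal C$ be a contour of width less than $j_0$. The restriction of $\nabla\sigma$ to the edges meeting $\mathcal C$ has zero circulation around every plaquette. It is therefore the gradient of a function $g_{\mathcal C}$. Since $d\ge2$, we can take $g_{\mathcal C}=0$ outside a smallest cube containing $\mathcal C$.

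Let $\sigma_j$ be $\sigma$ minus the sum of $g_{\mathcal C}$ over the contours of width less than $j$. Its gradient vanishes on every edge that does not meet $S_j$.

A contour of width at least $j$, together with the blocks that touch it, is an edge-connected set. For each subtracted $g_{\mathcal C}$, this set avoids $\mathcal C$ and does not fit in its cube. Hence $g_{\mathcal C}$ vanishes on it, and $\sigma_j=\sigma$ on the blocks that touch $S_j$.

Consequently, if $S_j=S\ne\emptyset$, then $\sigma_j=\pm1$ outside $S$, with at most $C^{\#S}$ possible patterns. The regions of opposite sign meet only within $S$.

**Exchange of regions.** Fix $S\neq\emptyset$ and a sign pattern. Let $\mathcal A$ be the event that $S_j$ and $\sigma_j$ outside $S_j$ take these values. We claim that

$$\pi(\mathcal A)\le\exp(-\zeta\ell^d\,\#S). \tag{17}$$

Assume $\pi(\mathcal A)>0$. Take independent $Y$, $Y^+$ and $Y^-$ with respective laws
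$$\pi(\cdot\mid\mathcal A),\qquad\frac{\bar\chi}{\chi_*}\,\pi,\qquad\frac{1-\bar\chi}{1-\chi_*}\,\pi .$$
Since $Z\ge1$, (14) on the whole torus shows that $\mathcal E$ has mean at most $C$ under $\pi$. The stationary configurations $Y^\pm$ therefore satisfy

$$F(Y^\pm)\le-\log Z+C,\qquad\mathbb E\chi^\pm(x,Y^\pm)\le C\alpha,\qquad\mathbb E\,\mathcal E(x,Y^\pm)\le C. \tag{18}$$

Let $d^\pm(x)$ be the distance from $x$ to $S$ in the supremum norm if $x$ is in the region of sign $\pm$, and $0$ otherwise. For $r\in[\ell/4,\ell/2]$ put $\Lambda^\pm=\{d^\pm>r\}$. The rest of the torus is the $r$-neighbourhood $\Lambda$ of $S$.

The function $z=|d^\pm-r|$ is a depth function. Indeed, from a point where $z<R_2$, a move towards $S$ of length $2R_2$ in the supremum norm reaches $\{z\ge R_2\}$.

For each sign, apply (10) to the configuration equal to $Y$ on $\Lambda^\pm$ and to $Y^\pm$ elsewhere. This gives

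$$-\log Z\le F_{\Lambda^\pm}(Y)+F_{\mathbb T_L\setminus\Lambda^\pm}(Y^\pm)+\mathcal R^\pm(r),$$

where
$$\mathcal R^\pm(r)=2\,\mathbb E\int\big[\Gamma^\pm_{z(x)}(x,Y)+\Gamma^\pm_{z(x)}(x,Y^\pm)\big]dx .$$

Add the two inequalities. The volumes of the two sets $\mathbb T_L\setminus\Lambda^\pm$ add up to at least $L^d$. By (13), (18) and $Z\ge1$, the corresponding free energies add up to at most $-\log Z+C$. Moreover,
$$F_{\Lambda^+}(Y)+F_{\Lambda^-}(Y)+F_\Lambda(Y)\le F(Y)=-\log Z-\log\pi(\mathcal A).$$
The terms $\log Z$ cancel, and we are left with

$$\log\pi(\mathcal A)\le-F_\Lambda(Y)+\mathcal R^+(r)+\mathcal R^-(r)+C. \tag{19}$$

At least $3^{-d}\#S$ blocks of $S$ are hot for $Y$. By (14), $F_\Lambda(Y)\ge3\zeta\ell^d\#S$.

For large $\beta$ we have $R_\theta\le\ell/8$. So the integrand of $\mathcal R^\pm$ is supported on blocks of sign $\pm$ that touch $S$, and these are good for $Y$. By (12), (15) and (18), the average of $\mathcal R^++\mathcal R^-$ over $r$ is at most
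$$C\beta\ell^{d-1}\big(\theta^{d/(d-1)}+\alpha+\theta^2\big)\#S\le C\theta^{1/d}\zeta\ell^d\#S\le\zeta\ell^d\#S .$$
Since $\zeta\ell^d\to\infty$ as $\beta\to\infty$, (19) proves (17).

**Summation.** Put $\epsilon_\beta=e^{-\zeta W^d}$. There are at most $n_L^dC^i$ connected sets of $i$ blocks. Summing (17) over the sign patterns and over $S$ gives
$$\mathbb E\,e^{\#S_j}\le\exp\Big(n_L^d\sum_{i\ge j}(C\epsilon_\beta)^i\Big).$$
Let $X=\sum_{j\le j_0}\#S_j$. By Hölder's inequality, $\mathbb Ee^{X/j_0}\le\exp(C\epsilon_\beta n_L^{d-1})$. For large $\beta$, the inequalities of Jensen and Markov yield

$$\mathbb EX\le\theta^2n_L^d,\qquad\pi(X\ge\theta^2n_L^d)\le\exp(-\theta^2n_L^{d-1}). \tag{20}$$

A function $g_{\mathcal C}$ vanishes on each coordinate line that misses $\mathcal C$. So its support, together with $\mathcal C$, has at most $\#\mathcal C$ times the width of $\mathcal C$ blocks. By the isoperimetric inequality, the set $\{\sigma_{j_0}=1\}$ or its complement has at most $Cn_L\#S_{j_0}\le CX$ blocks. Hence all but $CX$ blocks are good and have a common sign. By (15),
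$$\min(\bar\chi,1-\bar\chi)\le CXn_L^{-d}+C\theta^{d/(d-1)} .$$
Both $\theta^2$ and $\theta^{d/(d-1)}$ are $o(\alpha)$ as $\theta\to0$. The two conclusions now follow from (20). □

### 5.3 Continuity in the size of the window

**Lemma 11.** *For every $L>10W$ there is $a_L\in[a_0,a_1]$ such that $(L,a_L)$ is balanced and satisfies (16).*

*Proof:* First take $L=10W$. Apply (14) on the whole torus to $\pi_{L,a}$ conditioned on the presence of a hot block. By the choice of $C_*$, this event has probability at most $e^{-\zeta W^d}$. Then (15) gives $\mathcal V(10W,a)\le\alpha/2$ for all $a\in[a_0,a_1]$.

Next, $\mathbb E\bar\chi$ and $\mathcal V$ are continuous in $(L,a)$. To see this, rescale to the unit torus and fix the number of objects. The function $\bar\chi$ is continuous in $L$. The connection indicators and the pair potential are continuous in measure, because dilations act continuously on $L^1$. Dominated convergence applies, since $e^{-U}\le e^{an}$.

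Fix $L_1>10W$ and consider the rectangle $[10W,L_1]\times[a_0,a_1]$. By Lemma 10, its balanced points split into two disjoint compact sets: $\mathcal Z_0$, on which $\mathcal V\le\alpha/2$, and $\mathcal Z_1$, on which $\mathcal V\ge\alpha$. The set $\mathcal Z_1$ misses the side $L=10W$.

Suppose that $\mathcal Z_0$ misses the side $L=L_1$. Then there is a continuous function equal to $-1$ on $\mathcal Z_0\cup\{L=10W\}$ and to $1$ on $\mathcal Z_1\cup\{L=L_1\}$. By Lemma 9 and the Poincaré-Miranda theorem, it has a common zero with $\mathbb E\bar\chi-\chi_*$. This is a balanced point outside $\mathcal Z_0\cup\mathcal Z_1$, which is impossible.

So $\mathcal Z_0$ meets the side $L=L_1$, and Lemma 10 applies there. □

*Proof of Theorem 1:* Put $\rho=\rho_*/2$, which does not depend on $\theta$. For small $\theta$ and large $L$, balance and (16) show that each of the events $\{\bar\chi\le\alpha\}$ and $\{\bar\chi\ge1-\alpha\}$ has $\pi_{L,a_L}$-probability at least $\chi_*/2$.

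On the second event, $n\ge\rho L^d$ by (3). By (2) and (3), $\int N^2\le CL^d$ except with probability $e^{-L^d}$. When this bound holds and $\bar\chi\le\alpha$, the Cauchy-Schwarz inequality gives $n\le C\sqrt\alpha\,L^d$. Choose $\theta$ so that $C\sqrt\alpha\le\varepsilon$. This proves the estimates of (iii) at $a=a_L$.

For $a\ge a_L$, the likelihood ratio of $\pi_{L,a}$ to $\pi_{L,a_L}$ is non-decreasing in $n$. Hence
$$\pi_{L,a}(\varepsilon L^d<n<\rho L^d)\le\frac{\pi_{L,a_L}(\varepsilon L^d<n<\rho L^d)}{\pi_{L,a_L}(n\ge\rho L^d)} .$$
For $a\le a_L$, use $\{n\le\varepsilon L^d\}$ in the denominator. This gives the bound of (iii) for all $a$.

Let $a_c$ be a limit point of $(a_L)$. For $x>0$,
$$Z_{L,a_L+x}\ge c\,e^{x\rho L^d}Z_{L,a_L},\qquad Z_{L,a_L-x}\ge c\,e^{-x\varepsilon L^d}Z_{L,a_L}.$$
The convergence in Lemma 2 is locally uniform by convexity, so (i) follows. At most one point can satisfy (i), hence $a_L\to a_c$.

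For (ii), condition $\pi_{L,a_L}$ on $\{\bar\chi\le\alpha\}$ or on $\{\bar\chi\ge1-\alpha\}$. These laws are stationary and have $I\le CL^d$. By Lemma 1, their densities in any bounded window are uniformly integrable. Along a subsequence they therefore converge, on all bounded local functions, to stationary processes on $\mathbb R^d$. The intensities converge too, since $\mathbb EN^2\le C$. Their limits are at most $C\sqrt\alpha\le\varepsilon$ and at least $\rho$.

By (16), each conditioning event differs, with probability tending to zero, from an event determined outside a given bounded window. It suffices to delete the objects in the window and compare $\bar\chi$ with $1/2$. The interaction has finite range, so the Dobrushin-Lanford-Ruelle equations at $a_c$ pass to the limit. □

## 6 Simulation algorithms: consequences and discussion

In this section the assumptions and constants are those of Theorem 1.

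Let $\Pi$ be any law of a pair $(a,\mathbf y)$ under which $\mathbf y$, given $a$, has law $\pi_{L,a}$. The Metropolis-Hastings dynamics of [17], with any tailored proposals, preserves such a law with a single value of $a$. Simulated tempering in the activity preserves such a law for any ladder and any weights.

**Corollary 1.** *Let $L$ be large. Consider a Markov chain that preserves $\Pi$ and changes $n$ by at most one at each step. Start it from $\Pi$ conditioned on $\{n\le\varepsilon L^d\}$. The probability that it reaches $\{n\ge\rho L^d\}$ within $j$ steps is at most*
$$\frac{j\exp(-c_1L^{d-1})}{\Pi(n\le\varepsilon L^d)} .$$

*Proof:* The chain must visit $\{\varepsilon L^d<n<\rho L^d\}$. At every step its law is at most $\Pi/\Pi(n\le\varepsilon L^d)$. Apply Theorem 1(iii). □

In particular, at $a=a_L$ and from this initial law, the Metropolis-Hastings dynamics stays at total variation distance at least $c_1/2$ from equilibrium for $\frac12c_1^2\exp(c_1L^{d-1})$ steps. A similar obstruction to tempering is known for the mean-field Potts model [1].

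Simulated annealing follows the densities $p^{1/T}$. This path depends on the intensity $\kappa$ of the reference Poisson process.

**Corollary 2.** *Let $p$ be the density of the model at $a=a_c$ with respect to the Poisson process of intensity $\kappa$. For all but at most one $\kappa>0$, the pressure of $p^{1/T}$ is not differentiable at $T=1$.*

*Proof:* Let $\Psi(x,a)$ be the pressure when $\phi$ and $\beta$ are both multiplied by $x>0$. It exists by Lemma 2 and is jointly convex. By Theorem 1(i), it has two subgradients $(\xi_\pm,\rho_\pm)$ at $(1,a_c)$ with $\rho_-\ne\rho_+$.

Up to an affine term, the pressure of $p^x$ is $\Psi(x,\log\kappa+x(a_c-\log\kappa))$. At $x=1$ it has the subgradients $\xi_\pm+\rho_\pm(a_c-\log\kappa)$. They coincide for at most one value of $\kappa$. □

Thus the equilibrium energy per unit volume jumps along this cooling path.

## 7 Conclusion and perspectives

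For almost all radii and a strong penalty on defects, the cluster pattern of the Bisous model with a soft core appears through a first-order phase transition. An interval of densities cannot then be obtained by tuning the activity. On the torus, this interval is also a bottleneck for samplers that add or remove one object at a time.

The theorem does not cover the parameter values simulated in [17], which have a hard core and weights that are constant for $s\ge5$. Our threshold on $\beta$ is not explicit and depends on $\gamma_h$. The repair in Lemma 7 superposes objects, so the case $\gamma_h=0$ needs another idea. The line and planar patterns in $\mathbb R^3$ do not satisfy (A3).

We do not know whether the null set of radii can be removed, or whether the dense phase has orientational or crystalline order.

## References

[1] N. Bhatnagar and D. Randall. Torpid mixing of simulated tempering on the Potts model. *Proceedings of the 15th ACM-SIAM Symposium on Discrete Algorithms*, 2004.

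[2] E. Bianchi, J. Largo, P. Tartaglia, E. Zaccarelli and F. Sciortino. Phase diagram of patchy colloids: towards empty liquids. *Physical Review Letters*, 97:168301, 2006.

[3] B. Bollobás and I. Leader. Edge-isoperimetric inequalities in the grid. *Combinatorica*, 11:299–314, 1991.

[4] C. Borgs and R. Kotecký. A rigorous theory of finite-size scaling at first-order phase transitions. *Journal of Statistical Physics*, 61:79–119, 1990.

[5] F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory, Series A*, 43:23–37, 1986.

[6] D. Dereudre and C. Renaud-Chan. Liquid-gas phase transition for Gibbs point process with Quermass interaction. arXiv:2309.08338, 2023.

[7] D. Dereudre and C. Renaud-Chan. First-order phase transition for Gibbs point processes with saturated interactions. arXiv:2602.11078, 2026.

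[8] Q. He, I. Jauslin, J. Lebowitz and R. Peled. Liquid-vapor transition in a model of a continuum particle system with finite-range modified Kac pair potential. arXiv:2510.24825, 2025.

[9] R. Kotecký and S. B. Shlosman. First-order phase transitions in large entropy lattice models. *Communications in Mathematical Physics*, 83:493–515, 1982.

[10] J. L. Lebowitz, A. Mazel and E. Presutti. Liquid-vapor phase transitions for systems with finite-range interactions. *Journal of Statistical Physics*, 94:955–1025, 1999.

[11] M. Madiman and P. Tetali. Information inequalities for joint distributions, with interpretations and applications. *IEEE Transactions on Information Theory*, 56:2699–2713, 2010.

[12] OpenAI. A radial continuum phase transition with algebraic decay. Preprint, github.com/openai/math, 2026.

[13] S. A. Pirogov and Ya. G. Sinai. Phase diagrams of classical lattice systems. *Theoretical and Mathematical Physics*, 25:1185–1192, 1975.

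[14] T. Richthammer. Translation-invariance of two-dimensional Gibbsian point processes. *Communications in Mathematical Physics*, 274:81–122, 2007.

[15] D. Ruelle. Existence of a phase transition in a continuous classical system. *Physical Review Letters*, 27:1040–1041, 1971.

[16] S. Sheffield. *Random surfaces*. Astérisque, 304, 2005.

[17] R. S. Stoica, P. Gregori and J. Mateu. Simulated annealing and object point processes: tools for analysis of spatial patterns. *Stochastic Processes and their Applications*, 115:1860–1882, 2005.

[18] M. Struwe. The existence of surfaces of constant mean curvature with free boundaries. *Acta Mathematica*, 160:19–64, 1988.

[19] E. Tempel, R. S. Stoica, R. Kipper and E. Saar. Bisous model: detecting filamentary patterns in point processes. *Astronomy and Computing*, 16:17–25, 2016.

[20] A. Zilman, J. Kieffer, F. Molino, G. Porte and S. A. Safran. Entropic phase separation in polymer-microemulsion networks. *Physical Review Letters*, 91:015901, 2003.

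[21] When every bond is formed: condensation by counting partners. Preprint, arXiv:2612.43384.
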